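\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}
\def\cS{{\mathcal S}}
\def\cE{{\mathcal E}}
\def\bk{{\mathbf k}}
\def\ii{{\mathrm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}:}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp large deviations of spectral edges: from Wishart and Wigner matrices to Gaussian tensors of every format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic used partially lifted \emph{random duality theory} (RDT) to bound from above the probability that an extreme eigenvalue of a Wishart or Wigner matrix leaves the bulk. We prove that this method gives the exact rate for real Gaussian tensors of any fixed order, with any pattern of repeated factors and any aspect ratios. We treat the largest singular value (the injective norm) and the smallest one (the minimal gain of a Gaussian linear map on rank-one tensors). For both we obtain a full \emph{large deviation principle} (LDP), and we determine the outer tail probability up to a factor $1+o(1)$. The Wishart and Wigner ensembles are the cases of order two.

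\vspace*{0.25in}\noindent{\bf Index Terms: Gaussian tensors; Wishart/Wigner matrices; Sharp LDP; Random duality theory}.

\section{Introduction}

Extreme singular values of random arrays govern the conditioning of inverse problems, the noise level in principal component analysis, and the ground states of spherical spin glasses. For the classical matrix ensembles, their large deviations can be read off the joint eigenvalue density. Tensors of order three or more have no comparable formula, and the underlying optimization problems have exponentially many critical points.

In \cite{Sto26}, Stojnic proposed a route to the matrix results that avoids the eigenvalue density. It combines a Gaussian comparison of exponential moments (partially lifted RDT) with the Chernoff bound. The main results, \cite[Theorems 1, 4 and 7]{Sto26}, are upper bounds on the tail exponents at the two Wishart edges and at the Wigner edge. Their sharpness is checked numerically against known Coulomb gas formulas. For a model whose rate is not already known, the method therefore gives only one of the two inequalities. We supply the other one, for tensors of all orders.

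\subsection{Relevant prior work}

\topic{Matrices} The edge rate functions of the Wigner and Wishart ensembles are found in \cite{BDG01,MV09,KP10}, and their subexponential corrections in \cite{BN12,For12}. Recent work treats variance profiles \cite{DGH24} and polynomials in Gaussian matrices \cite{GHR26}. These arguments rely on the spectral theorem.

\topic{Symmetric tensors} The largest value of a symmetric Gaussian tensor on the sphere is the ground state of a pure spherical spin glass. Its critical points were counted in \cite{ABC13,Sub17}. Huang and Sellke \cite{HS23} proved the upper tail rate for all single-species models with one step of replica symmetry breaking and no external field, and showed that the opposite tail has a higher speed. See \cite{CGKLM26} for further one-sided large deviations of ground states, and \cite{ADD26} for finite-dimensional tail bounds.

\topic{General formats} With several spheres of different dimensions one gets a pure multi-species model. Its covariance is not convex, so the usual Guerra interpolation does not apply. Upper bounds on the ground state were obtained by counting critical points \cite{McK24,DM24} and by partially lifted RDT \cite{Sto25}. Subag \cite{Sub23} computed the limit assuming convergence of the free energy. Unconditional matching lower bounds were proved for two spheres with large degrees \cite{Kiv23} and for balanced formats \cite{BS25}. In fixed dimension, with the level tending to infinity, the tail is given by a signed count of critical points \cite{KT01,TTA05}.

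\topic{Lower edge} The minimum of a Gaussian linear map over rank-one unit tensors is the least squares residual of an overdetermined random polynomial system (see \cite{MS23} for the underdetermined problem). For rank-one matrices it gives a restricted isometry constant of low-rank recovery, which is usually estimated by covering arguments \cite{CP11}. Beyond the ordinary smallest singular value, we know of no earlier rigorous determination of its limit or its rate function.

\subsection{Our contributions}

For every fixed order and all proportional dimensions, we prove the following at the upper edge (Section \ref{sec:max}) and at the lower edge (Section \ref{sec:min}).
\begin{itemize}
\item The partially lifted RDT exponent is the true rate at every level beyond the edge. In particular, it identifies the edge itself.
\item The outer tail probability equals $(1+o(1))\,C(u)\,n^{-1/2}e^{-n\zeta^{(n)}(u)}$, with explicit $C(u)$ and $\zeta^{(n)}(u)$.
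\item Inner deviations are superexponentially unlikely, so a full LDP holds.
\end{itemize}
The three theorems of \cite{Sto26} are the upper bounds on the exponent in the cases of order two (Section \ref{sec:agree}). The matrix cases, the exponent for symmetric tensors, and the formula for the typical upper edge belong to the works cited above. To our knowledge, the upper edge LDP and its prefactor for general formats are new, as are the lower edge results for all orders above two.

The plan of the proof comes from Huang and Sellke \cite{HS23}: condition on a critical point, and apply an \emph{upper} bound on each band around it to show that the point is globally optimal. Their band estimate is a Guerra bound, which is unavailable here. Our main new ingredient is Lemma \ref{lem:key}. It shows that if $\phi(c)$ is the RDT bound for the whole problem, then the RDT bound for the band at overlap $q$ is at most $\phi(c)-\phi(qc)$. Optimality of $c$ in the Chernoff bound then controls all bands at once. The lemma has an equality case that makes the argument work for the min-max problem at the lower edge.

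\section{LDPs for Gaussian tensors}

Fix positive integers $p,d_1,\dots,d_p$ and put $d=\sum_i d_i$. Let $n_i/n\to\alpha_i\in(0,\infty)$ as $n\to\infty$. Write $\mS^k$ for the unit sphere of $\mR^k$ and $|\mS^k|$ for its area. For $x=(x_1,\dots,x_p)\in\cS=\mS^{n_1}\times\dots\times\mS^{n_p}$ set
\[
x^\otimes=x_1^{\otimes d_1}\otimes\dots\otimes x_p^{\otimes d_p}\in\mR^N,\qquad N=\prod_i n_i^{d_i}.
\]
The \emph{overlap} of $x$ and $z$ is $|\langle x^\otimes,z^\otimes\rangle|=\prod_i|x_i^Tz_i|^{d_i}$.

The results are expressed through two functions. For $\alpha>0$ and $s\in\mR$, let
\begin{equation}\label{eq:ell}
\ell_\alpha(s)=\int_0^s\Big(\sqrt{\alpha+r^2/4}-r/2\Big)dr,\qquad
h_\alpha(s)=\Big(1-\frac{s}{\sqrt{s^2+4\alpha}}\Big)^{1/2}.
\end{equation}
Note that $s^2/2+\ell_\alpha(s)=-\ell_\alpha(-s)$. If $s=2\sqrt\alpha\sinh\theta$, then
\begin{equation}\label{eq:theta}
\ell_\alpha(s)=\alpha\theta+\frac\alpha2(1-e^{-2\theta}),\qquad
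\ell_\alpha'(s)=\sqrt\alpha\,e^{-\theta},\qquad
\ell_\alpha''(s)=-\frac1{1+e^{2\theta}}=-\frac{h_\alpha(s)^2}{2}.
\end{equation}
These formulas continue $\ell_\alpha$ analytically to $\re s>0$, with $\re\theta>0$ and $|\im\theta|<\pi/2$.

Let $\chi_k$ be the norm of a standard normal vector in $\mR^k$. The density of $\chi_k/\sqrt n$ is proportional to $t^{-1}\exp(k\log t-nt^2/2)$. If $k/n\to\alpha$, Laplace's method gives, locally uniformly in $s\in\mR$,
\begin{equation}\label{eq:chi}
\mE e^{s\sqrt n\chi_k}=(h_\alpha(s)+o(1))\exp\Big(n\Big[\frac{s^2}2+\ell_{k/n}(s)\Big]\Big).
\end{equation}

A superscript $(n)$ on a function means that the limiting dimension ratios in its definition are replaced by the actual ones. The letter $K$ denotes constants independent of $n$.

\subsection{Maximal singular value LDP}\label{sec:max}

Let $T\in\mR^N$ have independent standard normal entries, and set
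\[
H(x)=\langle T,x^\otimes\rangle,\qquad \xi^+=\frac1{\sqrt n}\max_{x\in\cS}H(x).
\]
Let $\kappa$ be the number of sign changes $x_i\mapsto\pm x_i$ that preserve $x^\otimes$. Thus $\kappa=2^p$ if all $d_i$ are even, and $\kappa=2^{p-1}$ otherwise.

\begin{theorem}\label{thm:max}
Assume $d\geq2$ and set
\[
\phi_+(c)=\frac{c^2}2+\sum_{i=1}^p\ell_{\alpha_i}(c\sqrt{d_i}),\qquad
u_+=\inf_{c>0}\frac{\phi_+(c)}c,\qquad
\zeta_+(u)=\max_{c\geq0}\big(cu-\phi_+(c)\big).
\]
\begin{enumerate}
\item[(a)] For $u>u_+$ the maximizer $\hat c$ is unique, $\hat c>0$, $\phi_+''(\hat c)>0$, and
\begin{equation}\label{eq:main+}
\mP(\xi^+\geq u)=(1+o(1))\,\frac{\prod_{i=1}^ph_{\alpha_i}(\hat c\sqrt{d_i})}{\kappa\,\hat c\sqrt{2\pi n\,\phi_+''(\hat c)}}\;e^{-n\zeta_+^{(n)}(u)}.
\end{equation}
\item[(b)] For $u<u_+$, $\ \frac1n\log\mP(\xi^+\leq u)\to-\infty$.
\end{enumerate}
Consequently $\xi^+\to u_+$ almost surely, and $\xi^+$ satisfies the LDP at speed $n$ with rate function $\zeta_+$ on $[u_+,\infty)$ and $+\infty$ elsewhere.
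\end{theorem}

\begin{proof}
We write $\phi=\phi_+$, $\zeta=\zeta_+$ and $u_*=u_+$.

\step{Step 1: The shape of $\phi$.}
By (\ref{eq:theta}), $\phi''$ increases strictly on $[0,\infty)$ from $1-d/2$ to $1$. In the \emph{matrix case} $d=2$, the function $\phi$ is strictly convex, and we put $c_*=0$. In the \emph{tensor case} $d\geq3$, $\phi''$ changes sign once, from negative to positive. The function $c\phi'(c)-\phi(c)$ vanishes at $0$, has derivative $c\phi''(c)$, and tends to $+\infty$. Hence it has exactly one positive zero $c_*$. This is the unique minimizer of $\phi(c)/c$, and $\phi''>0$ on $[c_*,\infty)$.

In both cases $u_*=\phi'(c_*)$, and $\phi'$ maps $(c_*,\infty)$ increasingly onto $(u_*,\infty)$. For $u>u_*$ and $c\leq c_*$ we have
\[
cu-\phi(c)\leq c(u-u_*)\leq c_*u-\phi(c_*).
\]
So $\hat c$ is the unique solution of $\phi'(\hat c)=u$ in $(c_*,\infty)$. It follows that $\zeta'(u)=\hat c$, and that $\zeta$ increases continuously and strictly from $\zeta(u_*)=0$ to $\infty$. The last sentence of the theorem is therefore a consequence of (a), (b) and the Borel--Cantelli lemma.

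We will use the tangent condition
\begin{equation}\label{eq:tangent}
\phi(c)-\phi(qc)\leq(1-q)\,c\,\phi'(c)\qquad\text{for all }q\in[\eta,1].
\end{equation}
It holds in the following two situations.
\begin{enumerate}
\item[(T1)] $\eta=0$ and $c>c_*$. Indeed, $c$ then maximizes $s\mapsto s\phi'(c)-\phi(s)$ on $[0,\infty)$.
\item[(T2)] We are in the tensor case, $\eta\in(0,1)$ is given, and $c<c_*$ is close enough to $c_*$. Indeed, $\phi$ is convex near $c_*$, which handles $q\in[1-\delta,1]$ for some $\delta>0$. At $c=c_*$ the inequality reads $\phi(qc_*)\geq qc_*u_*$. This is strict on $[\eta,1-\delta]$, so it persists for nearby $c$.
\end{enumerate}

\step{Step 2: The lifted comparison.}
We recall the following form of Gordon's inequality. When $j$ takes a single value it is Slepian's lemma. It extends to continuous fields on compact sets by approximation.

\begin{theorem}[\cite{Gor85}]\label{thm:gordon}
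Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays. Assume that $\mE X_{ij}X_{il}=\mE Y_{ij}Y_{il}$ for all $i,j,l$, and that $\mE X_{ij}X_{kl}\geq\mE Y_{ij}Y_{kl}$ whenever $i\neq k$. Then, for all $t$,
\[
\mP(\max_i\min_jX_{ij}>t)\leq\mP(\max_i\min_jY_{ij}>t).
\]
\end{theorem}

The next lemma is the partially lifted RDT bound of \cite{Sto13,Sto25,Sto26}, written for a general covariance.

\begin{lemma}\label{lem:rdt}
Let $f$ be a fixed polynomial with nonnegative coefficients. Let $X$ be a centered Gaussian field on $\cS$ with $\mE X(x)X(z)=f(x_1^Tz_1,\dots,x_p^Tz_p)$. Put $v=f(1,\dots,1)$ and $w_i=\partial_if(1,\dots,1)$. For $c\geq0$,
\begin{equation}\label{eq:rdt}
\limsup_{n\to\infty}\frac1n\log\mE e^{c\sqrt n\max X}\leq\frac{c^2v}2+\sum_{i=1}^p\ell_{\alpha_i}(c\sqrt{w_i}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rdt}]
Induction from $(1-r)(1-r')\geq0$ gives
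\begin{equation}\label{eq:prod}
1-\prod_jr_j\leq\sum_j(1-r_j)\qquad\text{for }r_j\in[-1,1].
\end{equation}
Applying this to each monomial of $f$ yields $f(R)+\sum_iw_i\geq v+\sum_iw_iR_i$ on $[-1,1]^p$, with equality at $R=(1,\dots,1)$. The two sides are the covariances of
\begin{equation}\label{eq:pair}
X(x)+\Big(\sum_iw_i\Big)^{1/2}g\qquad\text{and}\qquad\sqrt v\,g+\sum_i\sqrt{w_i}\,{\bf g}_i^Tx_i,
\end{equation}
where $g$ and the vectors ${\bf g}_i$ are standard normal and independent of each other and of $X$. The maximum of the second field is $\sqrt v g+\sum_i\sqrt{w_i}\|{\bf g}_i\|_2$. Apply Theorem \ref{thm:gordon}, take exponential moments, and use (\ref{eq:chi}).
\end{proof}

For $X=H$ we have $v=1$ and $w_i=d_i$, so the Chernoff bound gives
\begin{equation}\label{eq:upper}
\mP(\xi^+\geq u)\leq e^{-n\zeta(u)+o(n)}.
\end{equation}

\step{Step 3: The comparison around a critical point.}
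The following inequality drives the converse. Part (ii) will be used in Section \ref{sec:min}.

\begin{lemma}\label{lem:key}
For $\alpha>0$ and $a,B\in[0,1]$ with $aB<1$, consider the inequality
\begin{equation}\label{eq:key}
\ell_\alpha\Big(s\sqrt{(1-a^2)(1-B^2)}\Big)-\frac{s^2}2(1-a^2)B^2\leq\ell_\alpha(s)-\ell_\alpha(saB).
\end{equation}
\begin{enumerate}
\item[(i)] If $s>0$, it holds for all such $a$ and $B$.
\item[(ii)] If $s<0$ and $B<1$, it holds with equality for some $a$ satisfying $B/(1+|s|/\sqrt\alpha)\leq a\leq B$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $s=2\sqrt\alpha\sinh\theta$ and $saB=2\sqrt\alpha\sinh\theta'$. Put $\vartheta=\theta-\theta'$, $r=e^{-\vartheta}\neq1$, and $t=s\sqrt{(1-a^2)(1-B^2)}$. Expanding the hyperbolic sines gives
\begin{equation}\label{eq:two}
s(r-aB)=\sqrt\alpha\,e^{-\theta'}(1-r^2),\qquad s(1-raB)=\sqrt\alpha\,e^{\theta'}(1-r^2)/r.
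\end{equation}
By (\ref{eq:theta}) and the first of these identities,
\[
\ell_\alpha(s)-\ell_\alpha(saB)=\alpha\vartheta+\frac\alpha2e^{-2\theta'}(1-r^2)=\alpha\vartheta+\frac{s^2(r-aB)^2}{2(1-r^2)}.
\]
Since $(r-aB)^2=(1-a^2)(r^2-B^2)+(ar-B)^2$, the right side of (\ref{eq:key}) minus its left side equals
\begin{equation}\label{eq:defect}
\Big[\alpha\vartheta+\frac{t^2}{2(e^{2\vartheta}-1)}-\ell_\alpha(t)\Big]+\frac{s^2(ar-B)^2}{2(1-r^2)}.
\end{equation}
By (\ref{eq:theta}), the bracket vanishes whenever $t=2\sqrt\alpha\sinh\vartheta$, for either sign of $\vartheta$.

(i) Here $\vartheta>0$ and $t\geq0$, so the last term of (\ref{eq:defect}) is nonnegative. For fixed $t>0$, the bracket is a convex function of $\vartheta>0$ with derivative $\alpha-t^2/(4\sinh^2\vartheta)$. Its minimum is therefore $0$. For $t=0$ the bracket is $\alpha\vartheta>0$.

(ii) Here $r$ depends continuously on $a\in[0,B]$, and $1<r\leq e^{|\theta|}\leq1+|s|/\sqrt\alpha$. So $ar=B$ for some $a$ in the stated range. For this $a$ the last term of (\ref{eq:defect}) vanishes, and the left sides in (\ref{eq:two}) are $sr(1-a^2)$ and $s(1-B^2)$. Their product gives $t^2=\alpha(1-r^2)^2/r^2=4\alpha\sinh^2\vartheta$. Both $t$ and $\vartheta$ are negative, so the bracket vanishes too.
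\end{proof}

Fix $x\in\cS$. Consider points $z_i=a_ix_i+b_i\omega_i$, where $a_i\in[0,1]$, $b_i=\sqrt{1-a_i^2}$, and $\omega_i$ is a unit vector orthogonal to $x_i$. Put $q=\prod_ia_i^{d_i}$, and let $q_i$ be this monomial with one factor $a_i$ removed. Splitting $z^\otimes$ into orthogonal pieces according to the number $k_i$ of factors $\omega_i$ gives
\begin{equation}\label{eq:expand}
H(z)=\sum_{\bk}\beta_\bk(a)H_\bk(\omega),\qquad\beta_\bk(a)=\prod_i\binom{d_i}{k_i}^{1/2}a_i^{d_i-k_i}b_i^{k_i}.
\end{equation}
The $H_\bk$ are independent centered Gaussian fields with covariances $\prod_i(\omega_i^T\omega_i')^{k_i}$. Here $H_{\bf 0}=H(x)$, and the fields with $|\bk|=\sum_ik_i=1$ encode the spherical gradient $\nabla H(x)$. Let $X_a=\sum_{|\bk|\geq2}\beta_\bk(a)H_\bk$. If $x$ is a critical point, then
\begin{equation}\label{eq:crit}
H(z)=qH(x)+X_a(\omega).
\end{equation}

Now let $(c,\eta)$ satisfy (\ref{eq:tangent}), fix $\bar u>\phi'(c)$, and define the event
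\[
\cE_x=\Big\{\max_\omega|X_a(\omega)|\leq(1-q)\,\bar u\sqrt n\ \text{ for all $a$ with }\eta\leq q<1\Big\}.
\]
It is independent of $(H(x),\nabla H(x))$. We claim that
\begin{equation}\label{eq:claim}
\mP(\cE_x)\to1.
\end{equation}

The covariance of $X_a$ is $\prod_i(a_i^2+b_i^2R_i)^{d_i}$ with its constant and linear terms deleted. Its parameters in Lemma \ref{lem:rdt} are
\[
v=1-q^2-\sum_id_ib_i^2q_i^2,\qquad w_i=d_ib_i^2(1-q_i^2).
\]
Put $s_i=c\sqrt{d_i}$ and apply Lemma \ref{lem:key}(i) with $(s,a,B)=(s_i,a_i,q_i)$. The right side of (\ref{eq:rdt}) becomes
\begin{equation}\label{eq:band}
\frac{c^2}2(1-q^2)+\sum_i\Big[\ell_{\alpha_i}\Big(s_ib_i\sqrt{1-q_i^2}\Big)-\frac{s_i^2}2b_i^2q_i^2\Big]\leq\phi(c)-\phi(qc)\leq(1-q)\,c\,\phi'(c).
\end{equation}
Fix $u'\in(\phi'(c),\bar u)$. By the Chernoff bound for $\pm X_a$, each fixed $a$ with $\eta\leq q<1$ satisfies $\max|X_a|\leq(1-q)u'\sqrt n$ with probability tending to one.

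It remains to make this uniform in $a$, including $q\to1$. Since $b_i^2\leq2(1-a_i)\leq2(1-q)$, the vectors $(\beta_\bk(a)/(1-q))_{|\bk|\geq2}$ form a bounded subset of a space of fixed dimension. For each $\epsilon>0$, this set has a finite $\epsilon$-net made of its own points and independent of $n$. By Lemma \ref{lem:rdt}, $\sum_\bk\max|H_\bk|\leq K\sqrt n$ with probability tending to one. On that event, passing to the nearest net point changes $X_a/(1-q)$ uniformly by at most $K\epsilon\sqrt n$. Taking $K\epsilon<\bar u-u'$ proves (\ref{eq:claim}).

Call $\sigma=H(x)/\sqrt n$ the \emph{level} of a critical point $x$. Call $x$ \emph{dominant} if $\sigma>\bar u$ and $\cE_x$ holds. Sign changes of the $z_i$ preserve $|H(z)|$. So, by (\ref{eq:crit}), a dominant point satisfies
\begin{equation}\label{eq:dominant}
|H(z)|\leq H(x)-(1-q)(\sigma-\bar u)\sqrt n\qquad\text{for every $z\in\cS$ with overlap }q\geq\eta.
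\end{equation}

\step{Step 4: Counting critical points.}
We use the Kac--Rice formula (see \cite[Chapter 6]{AW09}). For Borel $\Psi\geq0$,
\[
\mE\sum_{x:\nabla H(x)=0}\Psi(x,T)=\int_\cS p_{\nabla H(x)}(0)\,\mE\big[|\det\nabla^2H(x)|\,\Psi(x,T)\,\big|\,\nabla H(x)=0\big]dx,
\]
where $p_{\nabla H(x)}$ is the density of the gradient. Here $H$ is linear in the finite-dimensional vector $T$ and the gradient is nondegenerate. The identity is thus the area formula for the projection $(x,T)\mapsto T$ of the vector bundle $\{\nabla H(x)=0\}$, and no continuity of $\Psi$ is needed.

Let $D$ be the diagonal matrix equal to $d_i$ on the block $x_i^\perp$. By (\ref{eq:expand}), the gradient has covariance $D$, and
\[
\nabla^2H(x)=D^{1/2}(W-H(x)I)D^{1/2}.
\]
The symmetric matrix $W$ is a function of the $H_\bk$ with $|\bk|=2$. Its entries on and above the diagonal are independent centered Gaussians. An off-diagonal entry in block $(i,j)$ has variance $1-\delta_{ij}/d_i$, and a diagonal entry in block $i$ has variance $2(1-1/d_i)$. Let $\nu$ be the standard normal density and put
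\[
\Delta(\sigma)=\det(\sigma\sqrt nI-W),\qquad C_n(\sigma)=\sqrt n\,\nu(\sigma\sqrt n)\prod_i|\mS^{n_i}|\Big(\frac{d_i}{2\pi}\Big)^{(n_i-1)/2}.
\]
Let $J\subset(\bar u,\infty)$ be a compact interval. By rotational invariance, the expected numbers of critical points and of dominant points with level in $J$ are, respectively,
\begin{equation}\label{eq:counts}
\int_JC_n(\sigma)\,\mE|\Delta(\sigma)|\,d\sigma\qquad\text{and}\qquad\int_JC_n(\sigma)\,\mE\big[|\Delta(\sigma)|{\bf 1}_{\cE_x}\big]d\sigma.
\end{equation}

We now remove the indicator and the absolute value. On $\cE_x$, for every $\sigma>\bar u$, the function $q\sigma\sqrt n+X_a(\omega)$ obeys (\ref{eq:dominant}), so its Hessian at $x$ is negative definite. Hence, on $\cE_x$, the matrix $W/\sqrt n$ has no eigenvalue in $(\bar u,\infty)$, and $\Delta>0$ there. Let $\delta$ be the distance from $J$ to the complement of that interval, and for $\sigma\in J$ set
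\[
Z=\sum_j\log\max\big(|\sigma\sqrt n-\lambda_j(W)|,\ \delta\sqrt n\big).
\]
Then $|\Delta|\leq e^Z$ always, and $\Delta=e^Z$ on $\cE_x$. As in \cite{GZ00}, the Hoffman--Wielandt inequality shows that $Z$ is a $K/\delta$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration gives $\mE e^{2Z}\leq K_\delta e^{2\mE Z}\leq K_\delta(\mE e^Z)^2$. By Cauchy--Schwarz and (\ref{eq:claim}), $\mE[e^Z{\bf 1}_{\cE_x^c}]=o(\mE e^Z)$ uniformly on $J$. Consequently both quantities in (\ref{eq:counts}) equal
\begin{equation}\label{eq:signed}
(1+o(1))\int_J\rho_n(\sigma)\,d\sigma,\qquad\text{where }\rho_n(\sigma)=C_n(\sigma)\,\mE\Delta(\sigma).
\end{equation}

\step{Step 5: Evaluating the count.}
In the permutation expansion of $\mE\det(tI-W)$ only involutions survive. Each transposition contributes minus the variance of the corresponding entry. Wick's formula therefore gives
\[
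\mE\det(tI-W)=\mE\prod_i\big(t+\ii g+g_i/\sqrt{d_i}\big)^{n_i-1},
\]
where $\ii=\sqrt{-1}$ and $g,g_1,\dots,g_p$ are independent standard normals. Define the polynomials
\[
P_i(s)=|\mS^{n_i}|(2\pi)^{-(n_i-1)/2}\,\mE\big(s\sqrt{d_i}+g\big)^{n_i-1}.
\]
The Hermite identity $\nu(t)\,\mE(t+\ii g)^j=(-\partial_t)^j\nu(t)$ yields
\begin{equation}\label{eq:operator}
\rho_n(\sigma)=\sqrt n\,\Big[\prod_iP_i(-\partial)\,\nu\Big](\sigma\sqrt n).
\end{equation}
The Laplace transform of $\nu$ is $Q(s)=e^{s^2/2}$. Inverting it, we get for every $c>0$
\begin{equation}\label{eq:inversion}
\rho_n(\sigma)=\frac n{2\pi}\int_\mR L_n(c+\ii t)\,e^{-n(c+\ii t)\sigma}dt,\qquad L_n(z)=Q(z\sqrt n)\prod_{i=1}^pP_i(z\sqrt n).
\end{equation}
Four properties of $L_n$ allow us to evaluate this integral.

\emph{(L1) Values on the real axis.} For $s>0$,
\[
P_i(s)=e^{-d_is^2/2}\Big(\mE e^{s\sqrt{d_i}\chi_{n_i}}+(-1)^{n_i-1}\mE e^{-s\sqrt{d_i}\chi_{n_i}}\Big).
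\]
So (\ref{eq:chi}) gives $L_n(c)=(h(c)+o(1))e^{n\phi^{(n)}(c)}$ locally uniformly in $c>0$, where $h(c)=\prod_ih_{\alpha_i}(c\sqrt{d_i})$.

\emph{(L2) Analytic convergence.} Hermite polynomials have real zeros, so the zeros of $P_i$ are purely imaginary. Thus $|P_i'(s)/P_i(s)|\leq n_i/\re s$ for $\re s>0$. The functions $\psi_n=\frac1n\log L_n$ are therefore analytic in the right half-plane, with locally uniformly bounded derivatives. By (L1) and Vitali's theorem, $\psi_n\to\phi$ there locally uniformly, together with all derivatives.

\emph{(L3) Descent on vertical lines.} Write $(c+\ii t)\sqrt{d_i}=2\sqrt{\alpha_i}\sinh\theta_i$, and put $\tau_i=\tau_i(c,t)=1/(1+e^{2\re\theta_i})\in(0,\frac12)$. Separating real and imaginary parts and using (\ref{eq:theta}), we find
\begin{equation}\label{eq:tau}
\im\Big[\sqrt{d_i}\,\ell_{\alpha_i}'\big((c+\ii t)\sqrt{d_i}\big)\Big]=-t\,d_i\tau_i,\qquad
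c^2\,\frac{\tau_i(1-\tau_i)}{(1-2\tau_i)^2}+t^2\tau_i(1-\tau_i)=\frac{\alpha_i}{d_i}.
\end{equation}
The left side of the second equation increases with $\tau_i$, so $\tau_i(c,t)\leq\tau_i(c,0)$. For $t>0$ this gives
\[
\im\phi'(c+\ii t)=t\Big(1-\sum_id_i\tau_i(c,t)\Big)\geq t\,\phi''(c).
\]
Hence $\re\phi(c+\ii t)$ is strictly decreasing in $|t|$ whenever $\phi''(c)>0$.

\emph{(L4) Decay at infinity.} Stirling's formula gives $|P_i(z\sqrt n)|\leq(K|z|)^{n_i}$ for $|z|\geq1$. Also $|Q((c+\ii t)\sqrt n)|=e^{n(c^2-t^2)/2}$. So for bounded $c$ and any $K'$, there is $t_0$ with $\int_{|t|\geq t_0}|L_n(c+\ii t)|dt\leq e^{-K'n}$ for large $n$.

Let $\sigma=\phi'(c)$, with $c$ in a compact subset of $\{c>0:\phi''(c)>0\}$. By (L2) there are real $c_n\to c$ with $\psi_n'(c_n)=\sigma$. Use the line through $c_n$ in (\ref{eq:inversion}). By (L2)--(L4), the part outside any fixed neighborhood of $t=0$ is exponentially negligible. Taylor expansion at $t=0$ gives
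\[
\rho_n(\sigma)=(1+o(1))\sqrt{\frac n{2\pi\phi''(c)}}\;e^{n(\psi_n(c_n)-c_n\sigma)}.
\]
On a small real neighborhood $U$ of $c$, the minimizers of $\psi_n(s)-s\sigma$ and of $\phi^{(n)}(s)-s\sigma$ both tend to $c$. The first of them is $c_n$. By (L1), $n(\psi_n-\phi^{(n)})\to\log h$ uniformly on $U$. We conclude that, uniformly over the compact set,
\begin{equation}\label{eq:rho}
\rho_n(\sigma)=(1+o(1))\,h(c)\sqrt{\frac n{2\pi\phi''(c)}}\;\exp\Big(n\min_{s\in U}\big[\phi^{(n)}(s)-s\sigma\big]\Big).
\end{equation}
If $\sigma>u_*$, the minimum is negative for large $n$. It then equals $-\zeta^{(n)}(\sigma)$, by Step 1 applied to $\phi^{(n)}$.

\step{Step 6: Outer deviations.}
Let $u>u_*$ and $J=[u,u+\delta]$. Choose $c>c_*$ and $\bar u$ with $\phi'(c)<\bar u<u$, and take $\eta=0$, as (T1) permits. By (\ref{eq:dominant}), a dominant point is a global maximizer, and the only global maximizers are its $\kappa$ sign images. So the number of dominant points with level in $J$ is at most $\kappa{\bf 1}\{\xi^+\in J\}$. The number of critical points with level in $J$ is at least $\kappa{\bf 1}\{\xi^+\in J\}$. By (\ref{eq:signed}),
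\[
\kappa\,\mP(\xi^+\in J)=(1+o(1))\int_J\rho_n(\sigma)\,d\sigma.
\]
Insert (\ref{eq:rho}). The derivative of $\zeta^{(n)}$ converges uniformly on $J$ to $\zeta'$, and $\zeta'(u)=\hat c>0$. So the integral is $(1+o(1))\rho_n(u)/(n\hat c)$. By (\ref{eq:upper}), $\mP(\xi^+>u+\delta)$ is exponentially smaller. This proves (a).

\step{Step 7: Inner deviations.}
We use the improved concentration of averages over nearly orthogonal points, an idea from \cite{Sub24,HS23}. For $k\geq2$ let
\[
M_k=\frac1{\sqrt n}\max\frac1k\sum_{j=1}^kH(x^j),
\]
where the maximum is over $x^1,\dots,x^k\in\cS$ with pairwise overlaps at most $1/k$. We claim that there is $K_0$, depending only on the format, such that for all $k\geq2$, all $\delta>0$ and all large $n$,
\begin{equation}\label{eq:many}
\mP(M_k\geq u_*-\delta)\geq e^{-K_0n}.
\end{equation}
In the matrix case, $u_*=\phi'(0)$ is the edge of the limiting eigenvalue or singular value distribution. The $k$ leading eigenvectors or singular pairs then show that this probability tends to one.

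In the tensor case take $\eta=1/k$. By (T2), choose $c<c_*$ satisfying (\ref{eq:tangent}), with $\phi''>0$ on $[c,c_*]$ and $\phi'(c)>u_*-\delta$. Take $\bar u\in(\phi'(c),u_*)$ and a nondegenerate compact interval $J\subset(\bar u,u_*)$. For $\sigma\in J$ and $s>0$ we have $\phi(s)-s\sigma\geq s(u_*-\sigma)>0$. By (\ref{eq:signed}) and (\ref{eq:rho}), the number $Y$ of dominant points with level in $J$ satisfies $\mE Y\to\infty$.

By (\ref{eq:dominant}), two dominant points cannot have overlap in $[1/k,1)$, since each would be higher than the other. Points with overlap one form classes of size at most $2^p$. Dominant points $x,z$ from different classes satisfy $\sum_id_i\|x_i-z_i\|_2^2\geq1$, by (\ref{eq:prod}). A volume bound gives $Y\leq e^{K_0n}$, with $K_0$ independent of $k$ and $\delta$. Hence $\mE Y\leq2^pk+e^{K_0n}\mP(Y>2^pk)$. If $Y>2^pk$, then $M_k\geq u_*-\delta$. This proves (\ref{eq:many}).

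For an admissible tuple, $\|\frac1k\sum_j(x^j)^\otimes\|_2^2\leq2/k$. So $M_k$ is a $\sqrt{2/(kn)}$-Lipschitz function of $T$, and each one-sided deviation of size $t$ from its mean has probability at most $e^{-knt^2/4}$. For $k>4K_0/\delta^2$, (\ref{eq:many}) forces $\mE M_k\geq u_*-2\delta$. Since $\xi^+\geq M_k$,
\[
\mP(\xi^+\leq u_*-3\delta)\leq e^{-kn\delta^2/4}
\]
for large $n$. As $k$ is arbitrary, (b) follows.
\end{proof}

\subsection{Minimal singular value LDP}\label{sec:min}

Let $A\in\mR^{m\times N}$ have independent standard normal entries, with $m/n\to\alpha_0$. We view $A$ as a tensor of order $d+1$ and consider the Wishart form $A^TA$ on rank-one unit tensors. The maximum of $\|Ax^\otimes\|_2$ is covered by Theorem \ref{thm:max}, with one more factor of degree one. The minimum is
\[
\xi^-=\frac1{\sqrt n}\min_{x\in\cS}\|Ax^\otimes\|_2=\frac1{\sqrt n}\min_{x\in\cS}\max_{y\in\mS^m}y^TAx^\otimes.
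\]
The hypothesis below says that the system $Ax^\otimes=0$ is overdetermined. For matrices it is the condition $\alpha>1$ of \cite{Sto26}.

\begin{theorem}\label{thm:min}
Assume $d\geq1$ and $\alpha_0>\sum_{i=1}^p\alpha_i$. Set, with $u>0$,
\[
\phi_-(c)=\sum_{i=1}^p\ell_{\alpha_i}(c\sqrt{d_i})-\ell_{\alpha_0}(c),\qquad
u_-=-\inf_{c>0}\frac{\phi_-(c)}c,\qquad
\zeta_-(u)=\max_{c\geq0}\big(-cu-\phi_-(c)\big).
\]
Then $u_->0$, and the following hold.
\begin{enumerate}
\item[(a)] For $0<u<u_-$ the maximizer $\hat c$ is unique, $\hat c>0$, $\phi_-''(\hat c)>0$, and
\begin{equation}\label{eq:main-}
\mP(\xi^-\leq u)=(1+o(1))\,\frac{h_{\alpha_0}(-\hat c)\prod_{i=1}^ph_{\alpha_i}(\hat c\sqrt{d_i})}{2^p\,\hat c\sqrt{2\pi n\,\phi_-''(\hat c)}}\;e^{-n\zeta_-^{(n)}(u)}.
\end{equation}
\item[(b)] For $u>u_-$, $\ \frac1n\log\mP(\xi^-\geq u)\to-\infty$.
\end{enumerate}
Consequently $\xi^-\to u_-$ almost surely, and $\xi^-$ satisfies the LDP at speed $n$ with rate function $\zeta_-$ on $(0,u_-]$ and $+\infty$ elsewhere.
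\end{theorem}

\begin{proof}
Add a factor with index $0$, where $n_0=m$ and $d_0=1$. Put
\[
H(x_0,x)=x_0^TAx^\otimes,\qquad F(x)=\min_{x_0\in\mS^m}H(x_0,x)=-\|Ax^\otimes\|_2.
\]
Then $H$ is a field of the kind studied in Section \ref{sec:max}, and $-\xi^-=n^{-1/2}\max F$. We study the upper tail of $-\xi^-$ at negative levels. Write $\phi=\phi_-$, $u_*=-u_-$ and $\zeta(\sigma)=\zeta_-(-\sigma)$. Note that
\[
\phi(c)=\frac{c^2}2+\sum_{i=0}^p\ell_{\alpha_i}(s_i),\qquad s_0=-c,\qquad s_i=c\sqrt{d_i}\quad(i\geq1).
\]
The critical points of $H$ at a negative level correspond bijectively to those of $F$ at that level, through $x_0=-Ax^\otimes/\|Ax^\otimes\|_2$. We go through the seven steps again. The matrix case is now $d=1$, and the tensor case is $d\geq2$.

\step{Step 1.}
Define $\tau_0,\dots,\tau_p$ by (\ref{eq:tau}) and put $r_i=\tau_i/\tau_0$. Then
\begin{equation}\label{eq:second}
\im\phi'(c+\ii t)=t\,\tau_0(c,t)\Big(1-\sum_{i=1}^pd_ir_i(c,t)\Big),\qquad
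\phi''(c)=\tau_0(c,0)\Big(1-\sum_{i=1}^pd_ir_i(c,0)\Big).
\end{equation}
Since $\alpha_i/d_i<\alpha_0$, we have $r_i<1$ for $i\geq1$. Let $G(\tau)=\tau(1-\tau)/(1-2\tau)^2=\frac14((1-2\tau)^{-2}-1)$. By (\ref{eq:tau}),
\begin{equation}\label{eq:ratio}
\frac{G(\tau_0)}{G(r_i\tau_0)}=\frac{\alpha_0d_i}{\alpha_i}\cdot\frac{c^2+t^2(1-2\tau_i)^2}{c^2+t^2(1-2\tau_0)^2}\geq\frac{\alpha_0d_i}{\alpha_i},
\end{equation}
with equality at $t=0$. The function $G$ is a power series with positive coefficients in all positive degrees, so $\log G(e^y)$ is increasing and strictly convex. Hence $G(\tau)/G(r\tau)$ is strictly increasing in $\tau$ and strictly decreasing in $r\in(0,1)$. Moreover, $\tau_0$ decreases strictly in $c$ and in $|t|$. It follows from (\ref{eq:ratio}) that
\begin{equation}\label{eq:mono}
r_i(c,0)\text{ is strictly decreasing in }c,\qquad\text{and}\qquad r_i(c,t)\leq r_i(c,0).
\end{equation}

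So $\phi''(c)/\tau_0(c,0)$ increases strictly from $1-d$ to $1-\sum_{i\geq1}\alpha_i/\alpha_0>0$. As $c\to\infty$, (\ref{eq:theta}) gives $c\phi'(c)=O(1)$ and $\phi(c)=-(\alpha_0-\sum_{i\geq1}\alpha_i)\log c+O(1)$. Thus $c\phi'(c)-\phi(c)\to\infty$. These are the facts on which Step 1 rested. Its conclusions, including (T1) and (T2), remain valid, except that $\phi'$ now maps $(c_*,\infty)$ onto $(u_*,0)$. In particular $u_->0$, and $\zeta(\sigma)\to\infty$ as $\sigma\uparrow0$.

\step{Step 2.}
Suppose the polynomial $f(R_0,\dots,R_p)$ in Lemma \ref{lem:rdt} is affine in $R_0$. The covariances of the two fields (\ref{eq:pair}) then agree whenever $R_1=\dots=R_p=1$. So Theorem \ref{thm:gordon} applies with the minimum taken over $x_0$. In the second field, this minimum replaces $\|{\bf g}_0\|_2$ by $-\|{\bf g}_0\|_2$. By (\ref{eq:chi}),
\begin{equation}\label{eq:rdtmin}
\limsup_{n\to\infty}\frac1n\log\mE e^{c\sqrt n\max_x\min_{x_0}X}\leq\frac{c^2v}2+\ell_{\alpha_0}(-c\sqrt{w_0})+\sum_{i=1}^p\ell_{\alpha_i}(c\sqrt{w_i}).
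\end{equation}
For $X=H$ this gives (\ref{eq:upper}) for $-\xi^-$ at negative levels.

\step{Step 3.}
Expand $H$ around $(x_0,x)$ as in (\ref{eq:expand}). The overlap of $z$ with $x$ is now $q_0=\prod_{i\geq1}a_i^{d_i}$, and $q=a_0q_0$. Since $F$ is a minimum over the factor $0$, we are free to choose $a_0$. For each $q_0<1$, we take the $a_0$ given by Lemma \ref{lem:key}(ii) with $\alpha=\alpha_0$, $s=-c$ and $B=q_0$. Then
\[
\frac{q_0^2}{1+c/\sqrt{\alpha_0}}\leq q\leq q_0.
\]
We use either (T1), or (T2) with $\eta^2/(1+c_*/\sqrt{\alpha_0})$ in place of $\eta$. In both cases the inequality in (\ref{eq:tangent}) holds at $q$ whenever $\eta\leq q_0<1$.

The covariance of $X_a$ is affine in $R_0$. For this field, the right side of (\ref{eq:rdtmin}) is the left side of (\ref{eq:band}), summed over $0\leq i\leq p$ with $s_0=-c$. Lemma \ref{lem:key}(ii) handles $i=0$, and Lemma \ref{lem:key}(i) handles the other terms. So (\ref{eq:band}) holds. For $\bar u\in(\phi'(c),0)$ put
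\[
\cE_{x_0,x}=\Big\{\max_\omega\min_{\omega_0}X_a(\omega_0,\omega)\leq(1-q)\,\bar u\sqrt n\ \text{ for all $a_1,\dots,a_p$ with }\eta\leq q_0<1\Big\}.
\]
A max-min is $1$-Lipschitz for the uniform norm. The same Chernoff bound and net argument therefore give $\mP(\cE_{x_0,x})\to1$. A critical point is now called dominant if its level $\sigma$ lies in $(\bar u,0)$ and this event holds. By (\ref{eq:crit}) and $q\leq q_0$, a dominant point satisfies
\begin{equation}\label{eq:dominantmin}
F(z)\leq F(x)-(1-q_0)(\sigma-\bar u)\sqrt n\qquad\text{for every $z\in\cS$ with overlap }q_0\geq\eta.
\end{equation}

\step{Step 4.}
Formulas (\ref{eq:counts}) hold on $\mS^m\times\cS$ for compact $J\subset(\bar u,0)$. Suppose $\cE_{x_0,x}$ holds, and take any $\sigma\in(\bar u,0)$. Modify $A$ by setting $H_{\bf 0}=\sigma\sqrt n$ and $H_\bk=0$ for $|\bk|=1$. The resulting $F$ is smooth near $x$ and obeys (\ref{eq:dominantmin}), so its Hessian at $x$ is negative definite. This Hessian is the Schur complement of the $(0,0)$ block of $\nabla^2H$. That block is $-\sigma\sqrt nI$, which is positive definite. Hence $W-\sigma\sqrt nI$ is invertible and has exactly $m-1$ positive eigenvalues.

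Thus, on $\cE_{x_0,x}$, the matrix $W/\sqrt n$ has no eigenvalue in $(\bar u,0)$, and $\Delta$ has sign $(-1)^{m-1}$ there. The argument with $Z$ now gives (\ref{eq:signed}) with $\rho_n=(-1)^{m-1}C_n\,\mE\Delta$.

\step{Step 5.}
Since $\mE(t+\ii g+g_0)^{m-1}=t^{m-1}$, we have
\[
(-1)^{m-1}\big[P_0(-\partial)\nu\big](t)=|\mS^m|(2\pi)^{-m/2}(-t)^{m-1}e^{-t^2/2}.
\]
For $t<0$ this is the density of $-\chi_m$. At negative levels, (\ref{eq:operator}) therefore holds with this density in place of $\nu$ and with the product over $1\leq i\leq p$. Its Laplace transform is $Q(s)=\mE e^{-s\chi_m}$. We need two bounds for $\re s>0$:
\begin{equation}\label{eq:Q}
|Q(s)|\leq\big(K\sqrt m/|s|\big)^m,\qquad|Q'(s)|\leq\sqrt m\,|Q(s)|.
\end{equation}

For the first, assume $\im s\geq0$ by symmetry, and rotate the ray of integration in $\int_0^\infty t^{m-1}e^{-t^2/2-st}dt$ to $\arg t=-\pi/4$. On that ray $|e^{-t^2/2}|=1$ and $\re(st)\geq|s||t|/\sqrt2$. The modulus of the integral is thus at most $(m-1)!\,(\sqrt2/|s|)^m$, and Stirling's formula gives the bound.

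For the second, integration by parts gives $Q''=sQ'+mQ$. Along a horizontal line, the derivative of $|Q'|^2-m|Q|^2$ is therefore $2\re(s)|Q'|^2\geq0$. This function tends to $0$ as $\re s\to\infty$, so it is nonpositive. In particular $Q$ has no zero in the right half-plane.

The first bound in (\ref{eq:Q}) gives $|L_n(z)|\leq K^n|z|^{-(m-\sum_{i\geq1}n_i)}$ for $|z|\geq1$. The exponent $m-\sum_{i\geq1}n_i$ grows linearly in $n$. This justifies differentiation under the inversion integral, so (\ref{eq:inversion}) holds, and it also gives (L4). The second bound gives (L2). Formula (\ref{eq:chi}) gives (L1), with $h(c)=h_{\alpha_0}(-c)\prod_{i\geq1}h_{\alpha_i}(c\sqrt{d_i})$. Finally, (\ref{eq:second}) and (\ref{eq:mono}) show that $\im\phi'(c+\ii t)>0$ for $t>0$ whenever $\phi''(c)>0$, which gives (L3). Hence (\ref{eq:rho}) holds.

\step{Step 6.}
Take $J=[-u,-u+\delta]\subset(u_*,0)$, $\eta=0$, and $c>c_*$ with $\phi'(c)<\bar u<-u$. All $2^p$ sign changes preserve $F$. By (\ref{eq:dominantmin}), the sign images of a dominant point are the only maximizers of $F$. Conversely, a maximizer at a negative level is a critical point. The earlier argument applies with $\kappa=2^p$ and proves (a).

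\step{Step 7.}
Define $M_k$ with $F$ in place of $H$. For $d=1$, (\ref{eq:many}) follows from the Marchenko--P\'astur law. For $d\geq2$, it follows from the same count of dominant points, using (\ref{eq:dominantmin}). For any unit vectors $y^j\in\mS^m$ and any admissible tuple, $\|\frac1k\sum_jy^j\otimes(x^j)^\otimes\|_2^2\leq2/k$. So $M_k$ is again $\sqrt{2/(kn)}$-Lipschitz. Since $-\xi^-\geq M_k$, the concentration argument proves (b).
\end{proof}

\section{Agreement with earlier results}\label{sec:agree}

\subsection{Wishart and Wigner matrices}

The three models of \cite{Sto26} are the following special cases.
\begin{itemize}
\item The upper Wishart edge is Theorem \ref{thm:max} with $p=2$, $d_1=d_2=1$ and $(\alpha_1,\alpha_2)=(1,\alpha)$.
\item The lower Wishart edge is Theorem \ref{thm:min} with $p=d_1=\alpha_1=1$ and $\alpha_0=\alpha$.
\item The Wigner edge is Theorem \ref{thm:max} with $p=\alpha_1=1$ and $d_1=2$.
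\end{itemize}
Our $c$ is the parameter $c_3$ of \cite{Sto26}. By (\ref{eq:theta}), the quantities $\phi_1(\hat\gamma_1)$ and $\phi_{1,l}(\hat\gamma_{1,l})$ used there equal $c^2/2+\ell_\alpha(c)$ and $-\ell_\alpha(c)$. So the exponents in that paper are exactly our $\zeta_\pm$. By (L1), its finite-$n$ Chernoff bounds exceed the true probabilities by the factor $(2+o(1))\,\hat c\sqrt{2\pi n\phi''(\hat c)}$.

For Wishart matrices, the equation for $\hat c$ is $u=\sqrt{\alpha+\hat c^2/4}\pm\sqrt{1+\hat c^2/4}$. Solving it and integrating $\zeta_\pm'=\pm\hat c$ gives
\[
\zeta_\pm(u)=\pm\int_{\sqrt\alpha\pm1}^u\frac{\sqrt{(t^2-(\sqrt\alpha+1)^2)(t^2-(\sqrt\alpha-1)^2)}}{t}\,dt.
\]
For Wigner matrices, $\hat c=\sqrt{u^2-2}$ and $\zeta_+(u)=\int_{\sqrt2}^u\sqrt{t^2-2}\,dt$. These are the Coulomb gas rates of \cite{MV09,KP10}. In these cases $c_*=0$ and the rate vanishes at the edge with exponent $3/2$. For all higher orders, it vanishes linearly, with slope of modulus $c_*>0$.

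\subsection{Tensors}

For $p=\alpha_1=1$, Steps 4 and 5 identify $-\zeta_+$ above the edge with the annealed complexity of \cite{ABC13}. For $d=3$ one obtains the familiar value $u_+\approx1.657$.

If $\alpha_i/d_i$ does not depend on $i$, the scaling $\ell_{\lambda\alpha}(\sqrt\lambda\,s)=\lambda\ell_\alpha(s)$ shows that $\phi_+$ equals the function for a single sphere with degree $d$ and ratio $\sum_i\alpha_i$. This agrees with the result of \cite{BS25} for balanced formats, and extends it from the ground state to the whole rate function.

For an example that is neither symmetric nor balanced, take $4n$ Gaussian measurements of an $n\times n$ matrix of rank one and unit Frobenius norm. Table \ref{tab:one} lists the two edges, obtained by solving $c\phi'(c)=\phi(c)$ numerically. It also lists the unlifted comparison bounds, which correspond to $c\to0$. For matrices those bounds already locate the edges. Here they do not.

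\begin{table}[h]
\caption{Limiting extreme values of $\|A(x_1\otimes x_2)\|_2/\sqrt n$ for $n_1=n_2=n$ and $m=4n$}\label{tab:one}
\vspace{.1in}\centering
\begin{tabular}{||c||c||c||}\hline\hline
 & lower edge & upper edge\\ \hline\hline
unlifted bound & $0$ & $4$\\ \hline
$c_*$ & $4.43$ & $1.32$\\ \hline
limit $u_\mp$ & $\mathbf{0.339}$ & $\mathbf{3.843}$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

Partially lifted RDT gives the exact large deviation rate at both spectral edges of real Gaussian tensors, for every fixed order and all proportional dimensions. The same comparison, applied a second time around a critical point, proves the converse. Combined with a signed count of critical points, it also yields the leading asymptotics of the tail probabilities.

Two questions remain open here. We have not identified the speed of the inner deviations, beyond showing that it exceeds $n$. Our argument also does not cover complex tensors, because the analogue of (\ref{eq:prod}) fails for complex overlaps.

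\end{document}
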